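# Sharp Bounds on the Relation between the Generalized Coupon Collector and LRU Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**. Berthet proposed that, under independent references, the Miss rate of an LRU cache and the expected Waiting Time of a coupon collector satisfy $MR[j]\cdot\Delta E[T_j]\approx 1$ for large $j$. We determine how far this can hold. For every popularity, the excess of the product over 1, summed over all $j\le n$, is at most $\min\{n,\ \ln \Delta E[T_n]\}$. Examples show that neither term can be lowered by a constant factor. For popularities with infinite support, the possible limits of the product form exactly the interval $[1,2]$. The relation holds on average over cache sizes if and only if the hazard rate of the popularity tends to 0 on average.

# 1. Introduction

In the Independent Reference Model (IRM), items are requested independently according to a distribution $\{p_i\}$ called the popularity. The Coupon Collector Problem (CCP) concerns the number $T_j$ of requests needed to see $j$ distinct items. The Least Recently Used (LRU) problem concerns the stationary Miss rate $MR[j]$ of a cache holding the last $j$ distinct items.

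Write $\Delta E[T_j]=E[T_{j+1}]-E[T_j]$. The main claim of [Berthet17] is that the product

$$\Pi_j=MR[j]\cdot\Delta E[T_j]$$

is asymptotically 1. It equals 1 for a uniform popularity. For other popularities the claim is derived through Fagin's approximation, without an error term.

### (i) Organization of the document

Our aim is to find the best bounds on the total excess $\mathcal E_n=\sum_{j=1}^n(\Pi_j-1)$ that hold for every popularity under IRM.

Section 2 expresses $\Pi_j$ through a single random variable. Section 3 gives the main inequality $0\le\mathcal E_n\le\min\{n,\ln\Delta E[T_n]\}$, and a bound for a single cache size. Section 4 constructs popularities that show these bounds to be sharp.

Section 5 characterizes the popularities for which the relation holds on average, and finds all possible limits of $\Pi_j$. In particular, the relation is false for some popularities.

Sections 6 and 7 contain the conclusion and the references. The proofs are in the Appendices, Sections 8 to 13.

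### (ii) Main reference works

[Fagin77] introduced the working set approximation of $MR[j]$. [Flajolet92] gives exact formulas for both $MR[j]$ and $E[T_j]$. [Jelenkovic99] obtains the asymptotics of $MR[j]$ for power laws and certain light tails. [Jiang18] bounds the additive error of the characteristic time form of Fagin's approximation by $O(\sqrt{(\ln j)/j})$, under a regularity condition on the popularity.

Comparisons of LRU with optimal caching for arbitrary popularities go back to [Franaszek74]. The closest recent result is in [Kumar26]: $MR[j]$ is at most $O(\ln^2 j)$ times the Miss rate of the best static cache. This implies $\Pi_j=O(\ln^2 j)$ and $\mathcal E_n=O(n\ln^2 n)$. That paper charges the misses of popular items to requests for unpopular ones, which is also the starting point of our Theorem 2. Its lower bound uses $j$ equal items and one rare item. Our block construction repeats this known example at several scales.

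Our main tool is the covariance identity for Poisson processes of [Last11]. The use of exponential clocks for CCP and LRU is classical.

### (iii) Notation

The popularity satisfies $p_1\ge p_2\ge\dots>0$ and $\sum_i p_i=1$. The number of items $N$ may be infinite. Cache sizes are always less than $N$. We put

$$B_j=\sum_{i>j}p_i,\qquad h_j=\frac{p_j}{B_{j-1}},\qquad \Delta_j=\Delta E[T_j],\qquad H_m=\sum_{i=1}^m\frac1i .$$

Thus $B_j$ is the Miss rate of the best static cache of size $j$, and $h_j$ is the **hazard rate** of the popularity.

# 2. $M_j$ Variable: Missing Mass

### (i) Two expectations

Let $I_1,I_2,\dots$ be the items in order of first appearance. Let $S_j=\{I_1,\dots,I_j\}$, let $V_j$ be its complement, and let $M_j=\sum_{i\in V_j}p_i$.

Reading the requests backwards shows that the stationary content of the cache has the law of $S_j$. Given $S_j$, the wait for a new item is geometric with mean $1/M_j$. Also $M_j\ge B_j$. Hence

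$$MR[j]=E[M_j],\qquad \Delta_j=E[1/M_j]\le 1/B_j. \tag{1}$$

If $M_j'$ is an independent copy of $M_j$, expanding the square gives

$$\boxed{\Pi_j-1=\frac12\,E\left[\frac{(M_j-M_j')^2}{M_jM_j'}\right]\ge0.} \tag{2}$$

There is therefore no cancellation in $\mathcal E_n$.

### (ii) Continuous time

Let the requests arrive at the points of a Poisson process of rate 1. The first request times $X_i$ of the items are then independent exponential variables with rates $p_i$.

Let $\tau_j$ be the time at which $I_j$ appears, with $\tau_0=0$. Let $W(t)$ be the number of items seen by time $t$, and $\mathcal F_t$ the history up to $t$. Given the order of appearance, $\tau_{j+1}-\tau_j$ is exponential with rate $M_j$. Thus $E[\tau_{j+1}-\tau_j]=\Delta_j$ and $E[M_j(\tau_{j+1}-\tau_j)]=1$, so that

$$\Pi_j-1=-\mathrm{Cov}(M_j,\ \tau_{j+1}-\tau_j). \tag{3}$$

### (iii) Infinite support

Restrict an infinite popularity to its first $N$ items and renormalize it. If the same $X_i$ determine the order for all $N$, then $S_j$ is almost surely constant for large $N$. The missing mass stays in $[p_{j+1},1]$, so both expectations in (1) converge. It therefore suffices to prove our non-strict inequalities for finite $N$.

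# 3. Upper Bounds for any Popularity

### (i) Total excess

**Theorem 1.** For every popularity and every $1\le n<N$,

$$\boxed{0\le\sum_{j=1}^n\big(MR[j]\cdot\Delta E[T_j]-1\big)\le\min\big\{\,n(1-B_n),\ \ln\Delta E[T_n]\,\big\}.}$$

In particular, the average of $\Pi_1,\dots,\Pi_n$ is less than 2.

The first upper bound is proved in Section 8, and the second in Sections 9 and 10.

### (ii) Consequences

Since $\Delta_n\le(1+\mathcal E_n)/MR[n]$, the second bound gives

$$\mathcal E_n-\ln(1+\mathcal E_n)\le\ln\frac1{MR[n]} .$$

For example, take all the cache sizes at which the Miss rate is at least $10^{-6}$. Their excesses add up to less than 17. Fewer than 1700 of these sizes can have $\Pi_j>1.01$, whatever the popularity and the number of items.

For a power law $p_i\propto i^{-a}$ with $a\ge0$, we have $1/B_n\le1+np_1/p_{n+1}\le(n+1)^{a+1}$. Hence $\mathcal E_n\le(a+1)\ln(n+1)$, uniformly in $N>n$.

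### (iii) A single cache size

**Theorem 2.** For every popularity and every $1\le j<N$, we have $MR[j]\le(1+H_j)B_j$. Consequently

$$\boxed{\Pi_j\le1+H_j.}$$

The proof is in Section 11.

# 4. Popularities that Reach the Bounds

### (i) Block construction

Choose positive integers $m,k$ and a number $\theta>0$ with $10mH_m\theta<1$. Divide the first $km$ items into $k$ blocks of $m$ equally likely items, and give block $i$ the total mass $(1-\theta)\theta^{i-1}$. Spread the remaining mass $\theta^k$ in any way over further items. We show in Section 11 that

$$\Pi_j-1\ge H_m\,(1-10mH_m\theta)\qquad\text{for } j=m,2m,\dots,km. \tag{4}$$

At such a size the cache usually holds the $j$ most popular items. Occasionally a rare item displaces one of them. This event hardly affects $E[1/M_j]$, but it contributes heavily to $E[M_j]$.

### (ii) Sharpness

Let $\mathcal E^*(n,L)$ be the supremum of $\mathcal E_n$ over all popularities with $\Delta E[T_n]\le e^L$. Theorem 1 gives $\mathcal E^*(n,L)\le\min\{n,L\}$.

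**Theorem 3.**

(a) If $L/n\to\infty$, then $\mathcal E^*(n,L)/n\to1$. In particular, for each fixed $n$ the supremum of the average of $\Pi_1,\dots,\Pi_n$ over all popularities is exactly 2.

(b) If $L\to\infty$ and $L/n\to0$, then $\mathcal E^*(n,L)/L\to1$.

(c) For each $j$, the supremum of $\Pi_j$ over all popularities is exactly $1+H_j$.

The proof is in Section 11.

# 5. Domain of Validity of the CCP–LRU Relation

### (i) A necessary and sufficient condition

**Theorem 4.** Let $n\to\infty$. The popularity may depend on $n$, provided $n<N$. Then

$$\boxed{\frac1n\sum_{j=1}^n MR[j]\cdot\Delta E[T_j]\to1\quad\Longleftrightarrow\quad\frac1n\sum_{j=1}^n\frac{p_j}{\sum_{i\ge j}p_i}\to0.}$$

The proof is in Section 12.

### (ii) Possible limits

**Theorem 5.** Every popularity with infinite support has $\liminf_j\Pi_j\le2$. A popularity with infinite support and $\Pi_j\to c$ exists if and only if

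$$\boxed{1\le c\le2.}$$

Every geometric popularity has a limit greater than 1. Every popularity with $p_{j+1}/p_j\to0$ has limit 2.

The proof is in Section 13. The last condition involves only the tail, so requiring all the $p_i$ to be small does not restore the relation.

# 6. Conclusion

Under IRM, the product $MR[j]\cdot\Delta E[T_j]$ can approach $1+H_j$ at a given cache size. It can also stay close to 2 at all sizes simultaneously. Its average is always below 2, and its total excess is at most the logarithm of the last waiting time increment. None of these constants can be improved.

We have not determined the asymptotics of $\mathcal E^*(n,L)$ when $L$ is proportional to $n$. We also do not know whether $\mathcal E_n\le h_1+\dots+h_n$ always holds.

# 8. Appendix: Proof of $\mathcal E_n\le n(1-B_n)$

In Sections 8 to 10, $N$ is finite.

### (i) Covariance with a waiting time

For a function $G$ of the request process, let $D_{s,l}G$ be the change in $G$ when a request for item $l$ is added at time $s$. Theorem 1.5 of [Last11], with the requests ordered by time, states that for square integrable $F$ and $G$,

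$$\mathrm{Cov}(F,G)=E\int_0^\infty\sum_l p_l\,E[D_{s,l}F\mid\mathcal F_s]\;E[D_{s,l}G\mid\mathcal F_s]\,ds .$$

For $0\le j<N$, define the probability vector $\nu^j_s(l)=\Pr[I_{j+1}=l\mid\mathcal F_s]$. We write $\nu_s^j(J)$ for its mass on a set $J$.

**Lemma 8.1.** For bounded $G$,

$$-\mathrm{Cov}(\tau_{j+1},G)=E\int_0^{\tau_{j+1}}\sum_l\nu_s^j(l)\,D_{s,l}G\,ds .$$

Proof: The added request replaces $X_l$ by $\min(X_l,s)$. Therefore

$$-D_{s,l}\tau_{j+1}=1_{l\in V_j}\,\big(\tau_{j+1}-\max(s,\tau_j)\big)^+ .$$

Condition on the history at the stopping time $\max(s,\tau_j)$. On $\{s<\tau_{j+1}\}$, the right side has conditional mean $1_{l\in V_j}/M_j$. Multiplied by $p_l$, this is the conditional probability that $I_{j+1}=l$. Hence

$$-p_lE[D_{s,l}\tau_{j+1}\mid\mathcal F_s]=1_{s<\tau_{j+1}}\,\nu_s^j(l).$$

This factor is $\mathcal F_s$-measurable, so the conditioning on $D_{s,l}G$ in the covariance identity can be dropped. QED

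### (ii) Three applications

**First application.** An added request can change $1_{\tau_{j+1}\le t}$ only if $s\le t$ and $W(t)=j$. Thus

$$-\mathrm{Cov}(\tau_{j+1},1_{\tau_{j+1}\le t})\le t\Pr[W(t)=j]. \tag{5}$$

For the other two applications, we record the effect of the added request on the order of appearance.

- If $l\in S_j$, then $S_j$ and $I_{j+1}$ do not change.
- If $l\in V_j$ and $s<\tau_j$, then $l$ replaces $I_j$ in $S_j$, and $I_j$ moves to position $j+1$.
- If $l\in V_j$ and $\tau_j<s<\tau_{j+1}$, then $S_j$ does not change and $l$ takes position $j+1$.

**Second application.** These rules give $D_{s,l}M_n\le1_{s<\tau_n}\,p_{I_n}$, so

$$-\mathrm{Cov}(\tau_{n+1},M_n)\le E[\tau_np_{I_n}]. \tag{6}$$

**Third application.** Take $G=p_{I_{j+1}}$. For $\tau_j<s<\tau_{j+1}$, the integrand of Lemma 8.1 is $\sum_l\nu_s^j(l)p_l-p_{I_{j+1}}$, which has mean zero given $\mathcal F_s$. Only $s<\tau_j$ contributes, and

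$$C_j:=-\mathrm{Cov}(\tau_{j+1},p_{I_{j+1}})=E\int_0^{\tau_j}\nu_s^j(V_j)\,(p_{I_j}-p_{I_{j+1}})\,ds. \tag{7}$$

For $j=0$ this reads $C_0=0$.

### (iii) Summation

Sum (3) by parts over $0\le j\le n$. The term $j=0$ is zero, and $M_j-M_{j+1}=p_{I_{j+1}}$. With (6), we obtain

$$\mathcal E_n=\sum_{j=0}^{n-1}C_j-\mathrm{Cov}(\tau_{n+1},M_n)\le\sum_{j=0}^{n-1}C_j+E[\tau_np_{I_n}]. \tag{8}$$

By (7), $C_j\le E[\tau_jp_{I_j}]$ for $j\ge1$. Therefore

$$\mathcal E_n\le E\sum_{j=1}^n\tau_jp_{I_j}=E\sum_{j=0}^{n-1}(\tau_{j+1}-\tau_j)M_j-E[\tau_nM_n]=n-E[\tau_nM_n].$$

Finally, $M_n\ge B_n$ and $E[\tau_n]\ge n$. QED

# 9. Appendix: Inequalities on the Unseen Items

For $t>0$ and $0\le j<N$, let $u_i$ be the indicator that item $i$ is unseen at time $t$. Put

$$\alpha_i=E[u_i\mid W(t)=j],\qquad \mu_j(t)=\sum_ip_i\alpha_i,\qquad r_j(t)=\frac{\sum_ip_i^2\alpha_i}{\sum_ip_i\alpha_i}.$$

Given $W(t)=j$, a set $J$ of size $j$ is the set of seen items with probability proportional to $\prod_{i\in J}w_i$, where $w_i=e^{p_it}-1$. This is the classical rejective sampling law.

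Let $e_k$ be the $k$th elementary symmetric polynomial. For $d$ positive variables and $1\le k\le d+1$, let $\rho_k=e_k/e_{k-1}$. Newton's inequalities give $e_k^2\ge e_{k-1}e_{k+1}$. For a vector $x$ and one more variable $y$, we also have

$$\rho_k(x,y)=\frac{e_k(x)+y\,e_{k-1}(x)}{e_{k-1}(x)+y\,e_{k-2}(x)},\qquad e_{-1}=0.$$

It follows that $\rho_k$ is non-increasing in $k$, and that it does not decrease when a variable is increased or appended. We write $w_{-i}$ for the vector $w$ with entry $i$ deleted.

### (i) Lemma 9.1: $\mu_j(t)$ and $r_j(t)$ are non-increasing in $j$

Proof: We have $\alpha_i=1$ for $j=0$. For $j\ge1$,

$$\alpha_i=\frac{e_j(w_{-i})}{e_j(w)}=\frac{\rho_j(w_{-i})}{\rho_j(w_{-i})+w_i}.$$

This is non-increasing in $j$, and hence so is $\mu_j$.

The number $r_j$ is the mean of the $p_i$ with weights $p_ie_j(w_{-i})$. Passing from $j$ to $j+1$ multiplies weight $i$ by $\rho_{j+1}(w_{-i})$. Across items, this factor is non-increasing in $p_i$, so the mean cannot increase. QED

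### (ii) Lemma 9.2: $r_j(t)$ is non-increasing in $t$

Proof: The function $r_0$ is constant, so let $j\ge1$. All probabilities and covariances below are conditional on $W(t)=j$. Put

$$r=r_j(t),\qquad y_i=p_i(p_i-r),\qquad \beta_i=\frac{w_i'}{w_i}=\frac{p_i}{1-e^{-p_it}} .$$

Then $\sum_iy_i\alpha_i=0$ and $\beta_1\ge\dots\ge\beta_N$. Differentiating the conditional law gives $\alpha_i'=-\mathrm{Cov}(u_i,\sum_l\beta_lu_l)$. Since $\sum_lu_l=N-j$ is constant, summation by parts gives

$$\mu_jr_j'=\sum_iy_i\alpha_i'=-\sum_{k=1}^{N-1}(\beta_k-\beta_{k+1})\,\Gamma_k,\qquad \Gamma_k=\mathrm{Cov}\Big(\sum_iy_iu_i,\ \sum_{a\le k}u_a\Big).$$

It suffices to show that $\Gamma_k\ge0$. Let $c_{al}=-\mathrm{Cov}(u_a,u_l)$. Using again that $\sum_lu_l$ is constant,

$$\Gamma_k=\sum_{a\le k<l}c_{al}\,(y_a-y_l).$$

Moreover,

$$\frac{c_{al}}{\alpha_a}=\alpha_l-\Pr[u_l=1\mid u_a=1]=\frac{\rho_j(w_{-l})}{\rho_j(w_{-l})+w_l}-\frac{\rho_j(w_{-a,-l})}{\rho_j(w_{-a,-l})+w_l}.$$

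By the properties of $\rho_j$, this ratio is non-negative. For fixed $l>k$, it is non-increasing in the index $a\le k$.

*Case $p_k\ge r$.* Here $y_a-y_l=(p_a-p_l)(p_a+p_l-r)\ge0$ for all $a\le k<l$. Hence $\Gamma_k\ge0$.

*Case $p_k<r$.* Here $y_l<0$ for all $l>k$, so $\sum_{a\le k}y_a\alpha_a\ge0$. Fix $l>k$, and let $\kappa\ge0$ be the value of $c_{al}/\alpha_a$ at the first index $a$ with $p_a<r$. For $a\le k$, the ratio is at least $\kappa$ where $y_a\ge0$, and at most $\kappa$ where $y_a<0$. Therefore

$$\sum_{a\le k}c_{al}(y_a-y_l)\ge\sum_{a\le k}c_{al}y_a\ge\kappa\sum_{a\le k}\alpha_ay_a\ge0 .$$

Summing over $l>k$ gives $\Gamma_k\ge0$. QED

# 10. Appendix: Proof of $\mathcal E_n\le\ln\Delta E[T_n]$

Let $\pi_j(t)=\Pr[W(t)=j]$. Let $f_j$ be the density of $\tau_j$ for $j\ge1$, and put $f_0=0$. The joint density of $(\tau_{j+1},I_{j+1})$ at $(t,i)$ is $\pi_j\alpha_ip_i$. Hence

$$f_{j+1}=\pi_j\mu_j,\qquad E[p_{I_{j+1}}\mid\tau_{j+1}=t]=r_j(t),\qquad \pi_j'=f_j-f_{j+1}.$$

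All integrals in this section are over $t\in(0,\infty)$.

### (i) Reduction to one integral

By Lemma 9.2, $r_j(\tau)=r_j(\infty)+\int(-r_j'(t))\,1_{\tau\le t}\,dt$ with $-r_j'\ge0$. Apply (5), then integrate by parts:

$$C_j=-\mathrm{Cov}\big(\tau_{j+1},r_j(\tau_{j+1})\big)\le\int(-r_j')\,t\pi_j\,dt=\int r_j\,(\pi_j+tf_j-tf_{j+1})\,dt .$$

The boundary terms vanish because $r_j$ is bounded and $t\pi_j(t)\to0$ at both ends. Summing over $j$ gives

$$\sum_{j=0}^{n-1}C_j\le\int\sum_{j=0}^{n-1}\pi_jr_j\,dt-\sum_{j=1}^{n-1}\int tf_j\,(r_{j-1}-r_j)\,dt-\int tf_nr_{n-1}\,dt .$$

The middle sum is non-negative by Lemma 9.1. The last integral equals $E[\tau_np_{I_n}]$, and cancels the last term of (8). Thus

$$\mathcal E_n\le\int\sum_{j=0}^{n-1}\pi_jr_j\,dt. \tag{9}$$

### (ii) Bound on the integral

Define the following functions of $t$:

$$A=\sum_{j<n}\pi_j,\qquad Z=\sum_{j<n}\pi_j\mu_j,\qquad Q=\sum_{j<n}\pi_j\mu_jr_j,\qquad \bar\mu=\frac ZA,\qquad \hat\mu=E[M_n\mid\tau_n=t].$$

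By Lemma 9.1 and Chebyshev's sum inequality, the integrand of (9) is at most $AQ/Z$.

We have $A'=-f_n$. Also

$$Z=E[M_{W(t)};\,\tau_n>t]=1-\sum_{j=1}^nE[p_{I_j};\,\tau_j\le t]-E[M_n;\,\tau_n\le t],$$

so $Z'=-Q-f_n\hat\mu$. Using $1-x\le-\ln x$, we get

$$(A\ln\bar\mu)'=-\frac{AQ}Z+f_n\Big(1-\frac{\hat\mu}{\bar\mu}-\ln\bar\mu\Big)\le-\frac{AQ}Z-f_n\ln\hat\mu .$$

The function $A\ln\bar\mu$ tends to 0 as $t\to0$, because $\bar\mu\to1$. It tends to 0 as $t\to\infty$, because $A\to0$ and $p_N\le\bar\mu\le1$. Integrating, and then applying Jensen's inequality twice, gives

$$\mathcal E_n\le\int\frac{AQ}Z\,dt\le E[-\ln\hat\mu(\tau_n)]\le E[-\ln M_n]\le\ln E[1/M_n]=\ln\Delta_n .$$

Together with (2), Section 8 and Section 2(iii), this proves Theorem 1. QED

# 11. Appendix: Single Cache Size and Block Popularities

### (i) Proof of Theorem 2

The items $i>j$ contribute at most $B_j$ to $E[M_j]$. List the items $1,\dots,j$ as $a_1,\dots,a_j$, in decreasing order of first request time. Put $x_k=B_jX_{a_k}$ and $U=\max_{a\le j}p_aX_a$. Then $E[U]=H_j$ and $p_{a_k}\le B_jU/x_k$.

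Item $a_k$ lies outside $S_j$ only if at least $k$ requests for items $i>j$ precede it. Let $\mathrm{Po}(x)$ be a Poisson variable with mean $x$, and let $\varphi_k(x)=\Pr[\mathrm{Po}(x)\ge k]/x$. Conditioning on $X_1,\dots,X_j$ gives

$$MR[j]\le B_j+B_j\,E\Big[U\sum_{k=1}^j\varphi_k(x_k)\Big].$$

Now $(\varphi_1+\dots+\varphi_k)(x)=E[\min(\mathrm{Po}(x),k)]/x\le1$. This function is non-increasing, since its numerator vanishes at 0 and has the decreasing derivative $\Pr[\mathrm{Po}(x)<k]$. As $x_1\ge\dots\ge x_j$, induction on $k$ gives

$$\sum_{i\le k}\varphi_i(x_i)\le\sum_{i\le k}\varphi_i(x_k)\le1.$$

Hence $MR[j]\le(1+H_j)B_j$. The bound on $\Pi_j$ follows from (1). QED

### (ii) Proof of (4)

For any popularity, let $Y_j=\max_{a\le j}X_a$, with $Y_0=0$. Then

$$\sigma_j:=\Pr\big[S_j=\{1,\dots,j\}\big]=E\big[e^{-B_jY_j}\big]. \tag{10}$$

In the block construction, let $j$ be the end of a block. Put $b=B_j/p_j=m\theta/(1-\theta)\le2m\theta$.

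Bounding $Y_j$ by the sum of the maxima over the blocks gives $E[Y_j]\le H_m/(p_j(1-\theta))$. Hence $\sigma_j\ge1-2bH_m$.

On the other hand, $Y_j$ is at least the maximum over the block ending at $j$. This maximum is a sum of independent exponentials with rates $p_j,2p_j,\dots,mp_j$. Hence

$$\sigma_j\le\prod_{i=1}^m(1+b/i)^{-1}\le\frac1{1+bH_m}.$$

In (2), keep only the event that exactly one of the two copies has $S_j=\{1,\dots,j\}$. That copy has missing mass $B_j$. The other has a missing mass $M\ge p_j$, and

$$\frac{(M-B_j)^2}{MB_j}\ge \frac M{B_j}-2\ge\frac1b-2.$$

Therefore

$$\Pi_j-1\ge\sigma_j(1-\sigma_j)\Big(\frac1b-2\Big)\ge H_m\frac{(1-2bH_m)(1-2b)}{1+bH_m}\ge H_m(1-5bH_m).$$

Since $b\le2m\theta$, this proves (4). QED

### (iii) Proof of Theorem 3

The upper bounds are given by Theorems 1 and 2. The lower bounds all use (4).

(a) Take $m=1$, $k=n$ and $\theta=e^{-L/n}$. Then $\Delta_n\le1/B_n=e^L$ and $\mathcal E_n\ge n(1-10\theta)$.

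(b) Take

$$m=\lfloor\min(L,n/L)\rfloor,\qquad\theta=\frac1{mH_m^2},\qquad k=\Big\lfloor\frac{L-1}{\ln(1/\theta)}\Big\rfloor .$$

Then $m\to\infty$ and $\ln(1/\theta)\sim H_m=o(L)$. Thus $kH_m\sim L$, and eventually $km\le Lm\le n$. Spread the remaining mass over $2n$ equal items. Then $B_n\ge\theta^k/2\ge e^{-L}$, so $\Delta_n\le e^L$. By (2) and (4), $\mathcal E_n\ge kH_m(1-10/H_m)\sim L$.

(c) Take $m=j$ and $k=1$, and let $\theta\to0$. QED

# 12. Appendix: Proof of the Hazard Rate Condition

Put $\lambda=\frac1n\sum_{j\le n}h_j$.

### (i) Lemma 12.1

Let $N$ be finite and let $\xi_j=p_{I_j}/M_{j-1}$. For every order of appearance, $\sum_{j\le n}\xi_j\le n\lambda$.

Proof: Suppose positions $j,j+1$ carry the weights $b<a$, in that order. Let $c$ be the total weight after them, and exchange the two items. If $j<n$, the sum increases by

$$\frac{ab(a-b)}{(a+b+c)(a+c)(b+c)}.$$

If $j=n$, it increases by $(a-b)/(a+b+c)$. If $j>n$, it does not change. The sum is therefore largest for the decreasing order, where $\xi_j=h_j$. QED

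### (ii) The condition is sufficient

We prove that for every $K\ge1$,

$$\frac{\mathcal E_n}n\le\lambda+K\sqrt\lambda+\frac{1+\ln K}K. \tag{11}$$

Sufficiency then follows by taking $K=\lambda^{-1/4}$. We may assume that $N$ is finite.

In (7), write $\nu_s^j(V_j)=1-\nu_s^j(S_{j-1})-\nu_s^j(I_j)$. We claim that for each $s$,

$$E\big[1_{s<\tau_j}\,\nu_s^j(S_{j-1})\,(p_{I_j}-p_{I_{j+1}})\big]\ge0 .$$

To see this, condition on the history at time $\max(s,\tau_{j-1})$, which determines the first two factors. On $\{s<\tau_j\}$, an ordered pair $(a,b)$ of distinct unseen items equals $(I_j,I_{j+1})$ with probability

$$\frac{p_ap_b}{M_{j-1}(M_{j-1}-p_a)}.$$

If $p_a\ge p_b$, this is at least the probability of $(b,a)$, which proves the claim.

It follows that

$$C_j\le E\big[\tau_j(p_{I_j}-p_{I_{j+1}})\big]+E\int_0^{\tau_j}\max_l\nu_s^j(l)\;p_{I_{j+1}}\,ds .$$

Insert this in (8). The terms without an integral add up to

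$$E\sum_{j\le n}(\tau_j-\tau_{j-1})p_{I_j}=E\sum_{j\le n}\xi_j.$$

By Lemma 12.1,

$$\mathcal E_n\le n\lambda+E\int_0^{\tau_n}R_s\,ds,\qquad R_s=\sum_{j=W(s)+1}^{n-1}\max_l\nu_s^j(l)\;E[p_{I_{j+1}}\mid\mathcal F_s].$$

Suppose $W(s)=c$. Given $\mathcal F_s$, the remaining items appear in the order generated by the popularity $\tilde p=(p_l/M_c)_{l\in V_c}$. Let $\eta_c$ be its largest weight, and mark its other quantities with a tilde. With $i=j-c$,

$$\max_l\nu_s^j(l)\le\min(1,\eta_c\tilde\Delta_i),\qquad E[p_{I_{j+1}}\mid\mathcal F_s]=M_c\big(\widetilde{MR}[i]-\widetilde{MR}[i+1]\big).$$

The terms of $R_s$ with $\tilde\Delta_i\le K$ total at most $M_c\eta_cK$. If there are other terms, let $i$ be the first index with $\tilde\Delta_i>K$. Those terms total at most $M_c\widetilde{MR}[i]$. Theorem 1, applied to $\tilde p$, gives

$$\widetilde{MR}[i]\le\frac{1+\ln\tilde\Delta_i}{\tilde\Delta_i}\le\frac{1+\ln K}K .$$

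The time spent with $W(s)=c$ has conditional mean $1/M_c$. Therefore

$$E\int_0^{\tau_n}R_s\,ds\le\sum_{c=0}^{n-1}\Big(K\,E[\eta_c]+\frac{1+\ln K}K\Big).$$

Finally, $\eta_c^2\le\sum_l\tilde p_l^{\,2}=E[\xi_{c+1}\mid S_c]$. Lemma 12.1 and the Cauchy–Schwarz inequality give $\sum_{c<n}E[\eta_c]\le n\sqrt\lambda$. This proves (11). QED

### (iii) The condition is necessary

Put

$$g_j=\frac{p_j-p_{j+1}}{B_{j-1}},\qquad z_j=\sum_{a<j}\frac{p_j}{p_a}.$$

Note that $0\le g_j\le h_j\le1$. By (10) and Jensen's inequality,

$$\sigma_{j-1}\ge\exp\Big(-B_{j-1}\sum_{a<j}\frac1{p_a}\Big)=e^{-z_j/h_j}.$$

In (2), keep the event that both copies have $S_{j-1}=\{1,\dots,j-1\}$ and exactly one has $I_j=j$. Its probability is $2\sigma_{j-1}^2h_jB_j/B_{j-1}$. On this event one missing mass equals $B_j$, and the other lies between $B_j+p_j-p_{j+1}$ and $B_{j-1}$. Hence

$$\Pi_j-1\ge h_j\,g_j^2\,e^{-2z_j/h_j}. \tag{12}$$

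The identity $g_j=h_j-h_{j+1}+h_jh_{j+1}$ gives both $\sum_{j\le n}h_jh_{j+1}\le1+\sum_{j\le n}g_j$ and $h_j^2\le g_j+h_jh_{j+1}$. So

$$n\lambda^2\le\sum_{j\le n}h_j^2\le1+2\sum_{j\le n}g_j. \tag{13}$$

Also, since $p_j\le B_{j-1}$,

$$\sum_{j\le n}g_jz_j\le\sum_{a<n}\frac1{p_a}\sum_{a<j\le n}(p_j-p_{j+1})\le n. \tag{14}$$

Suppose that $\lambda$ does not tend to 0. By (13), there is $\varepsilon>0$ such that $\sum_{j\le n}g_j\ge2\varepsilon n$ along a subsequence. At least $\varepsilon n$ indices then have $g_j\ge\varepsilon$. By (14), at most $\varepsilon n/2$ of them have $z_j>2/\varepsilon^2$. Applying (12) to the others gives

$$\frac{\mathcal E_n}{n}\ge\frac12\varepsilon^4e^{-4/\varepsilon^3}$$

along the subsequence. This completes the proof of Theorem 4. QED

# 13. Appendix: The Limits Fill $[1,2]$

By (2) and Theorem 1, $1\le\liminf_j\Pi_j\le2$. It remains to construct the examples.

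If $a<j$ and $a\notin S_j$, then at least two items of index $\ge j$ precede $a$. For distinct items, $\Pr[X_l<X_{l'}<X_a]\le p_lp_{l'}/p_a^2$. A union bound gives

$$\Pr[a\notin S_j]\le\frac{2B_{j-1}B_j}{p_a^2}\qquad(a<j). \tag{15}$$

### (i) Limit 2

Suppose $p_{j+1}/p_j\to0$. Then $h_j\to1$ and $g_j\to1$. Also $z_j\to0$, because $z_{j+1}=(1+z_j)p_{j+1}/p_j$. By (12), $\liminf_j\Pi_j\ge2$.

For the reverse inequality, use (15) together with $\Pr[j\notin S_j]\le B_j/p_j$:

$$\Pi_j\le\frac{MR[j]}{B_j}\le2+2B_{j-1}\sum_{a<j}\frac1{p_a}=2+\frac{2z_j}{h_j}\to2 .$$

### (ii) Limit 1

Define the popularity by $B_k=1/\ln(k+e)$. This sequence is convex, so the $p_k$ decrease.

Since $\Pr[a\notin S_j]\le(1-p_a)^j\le1/(jp_a)$, we have $MR[j]\le B_k+k/j$ for every $k$. Taking $k=\lfloor j/\ln^2j\rfloor$ gives

$$1\le\Pi_j\le\frac{B_k+k/j}{B_j}\to1.$$

### (iii) Geometric popularities

Let $p_i=(1-q)q^{i-1}$ with $0<q<1$, and write $\Pi_j(q)$ for the product. Scaling all the weights by a common factor does not change $E[M_j]E[1/M_j]$. After shifting indices, we may therefore use the items $i>-j$ with weights $q^i$.

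Couple all values of $j$ and $q$ by putting $X_i=\omega_iq^{-i}$ for $i\in\mathbb Z$, where the $\omega_i$ are independent standard exponentials. Item $i>-j$ is missing from the first $j$ items exactly when

$$\#\{l\ge1:X_l<X_i\}\ \ge\ \#\{-j<l\le0:X_l\ge X_i\}.$$

Fix $q_0\in(0,1)$. Almost surely there are no ties at $q_0$. By the Borel–Cantelli lemma, almost surely $X_l\to0$ as $l\to-\infty$ and $X_l\to\infty$ as $l\to\infty$, uniformly for $q$ near $q_0$. Hence, for each $i$, the indicator that $i$ is missing is almost surely eventually constant as $(j,q)\to(\infty,q_0)$.

The expected contribution of item $i$ to the rescaled missing mass is at most $2q^{|i|}/(1-q)^2$. This follows from (15) for $i<0$ and is immediate for $i\ge0$. The rescaled missing mass therefore converges in $L^1$. It is at least $q$, so its reciprocal also converges in $L^1$.

Thus $\Pi_j(q)$ tends to a limit $c(q_0)$ as $(j,q)\to(\infty,q_0)$. Since the convergence is joint, $c$ is continuous on $(0,1)$.

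Inequality (12) gives $c(q)>1$. Theorem 1 with $B_n=q^n$ gives $c(q)\le1+\ln(1/q)$, so $c(q)\to1$ as $q\to1$. Inequality (4) with $m=1$ gives $c(q)\ge2-10q$ for $q<1/10$. By the intermediate value theorem, $c$ takes every value in $(1,2)$. With (i) and (ii), this proves Theorem 5. QED
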